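# Approximate Capacity of the Ricean Fading Relay Channel with Orthogonal Components and Structured Interference Known at the Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a relay channel with orthogonal components whose destination is disturbed by a codeword of an external interferer. The codeword is known non-causally at the source only. The interferer's codebook is drawn i.i.d. Gaussian, and all nodes may adapt their codes to it. The channel gains are independent Ricean variables, i.i.d. over time and known only at the receivers.

The capacity is determined for all powers and all interference rates, to within a gap that depends only on the (finite) Ricean factors. Suppose that treating interference as noise loses $\Delta$ bits. Then, up to the gap, it is optimal either to decode the interference or to recover $\log(1+\Delta)$ of these bits by nonlinear precoding. In particular, consider the multihop channel with interference that is at least as strong as the relay's signal and whose rate is too high for decoding. There, rate $R$ requires a source-relay link of capacity of order $2^R$. The converse rests on a version of the strong maximal inequality for random codebooks.

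## I. Introduction

A source that knows an interfering signal in advance can precode against it. If the source reaches its destination through a relay, this knowledge must first cross the source-relay link. If the interference is a codeword, there are further options: the source can send its index to the relay, or the destination can decode it.

Bakanoğlu, Erkip, Simeone and Shamai [1] studied these options for the relay channel with orthogonal components. They gave particular attention to ergodic Ricean fading without transmitter channel knowledge, where precoding cannot remove the interference. For that model they compared several schemes numerically, with the interference-free rate as the only upper bound. This leaves open how much of the interference can be removed, and at what cost on the source-relay link. We answer both questions to within a constant number of bits.

### A. Related Work

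Without fading, dirty paper coding (DPC) removes known Gaussian interference completely [2]. Without interference, partial decode-and-forward is optimal for the relay channel with orthogonal components [3]. Relay channels with an i.i.d. state known at the source are treated in [4], [5]. From [4] we borrow the idea of letting the source compute and describe the relay's input.

Marić, Liu and Goldsmith [6] showed that decoding a codebook interferer can outperform precoding. Bandemer, El Gamal and Kim [7] found the optimal rates when *all* codes are restricted to random ensembles without precoding. Here only the interferer's code is restricted.

If signal and interference see the same fading gain, DPC is within a constant of capacity [8]. Independent gains are harder. For a real channel in which only the interference fades, Rini and Shamai [9] approximate the capacity for several fading laws, and leave Gaussian and Rayleigh fading open.

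The closest converse is the aligned image set bound of Davoodi and Jafar [10] for the broadcast channel. It limits the gain from alignment to order $\log\log P$ at power $P$. We use their idea of counting aligned pairs, which parallels Córdoba's bound for Kakeya sets [11]. That count does not take a rate-limited relay into account.

Our precoder adapts the classical digit construction of Kakeya sets, in the form used by Keich [12]. Our converse uses the strong maximal function [13] and the covering argument of Córdoba and Fefferman [14].

### B. Contributions and Organization

Let $R_T$ be the rate obtained by treating interference as noise, and let $R_T+\Delta$ be the interference-free capacity. Let $P_I$ and $R_I$ be the power and rate of the interferer. For i.i.d. Ricean fading and a random Gaussian interference codebook, we prove that

$$C=R_T+\max\Big\{\log(1+\Delta),\ \min\{\Delta,\ \log(1+P_I)-R_I\}\Big\}+O(1),$$

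where $O(1)$ depends only on the Ricean factors. Theorem IV.2 also gives the dependence on these factors. The main new step is the upper bound $\log(1+\Delta)$ when $\Delta$ is limited by the source-relay link and not by power.

Sec. II defines the model, and Sec. III gives two schemes. Sec. IV proves the converse, using a counting lemma proved in the Appendix. Sec. V treats the no-relay and multihop cases.

## II. System Model

At time $i=1,\dots,n$, the relay and the destination receive

$$Y_{R,i}=h_{SR,i}X_{SR,i}+Z_{R,i},\qquad Y_i=h_{SD,i}X_{SD,i}+h_{RD,i}X_{R,i}+h_{I,i}X_{I,i}+Z_i. \tag{1}$$

All gains and noises are mutually independent and i.i.d. over time. The noises are $\mathcal{CN}(0,1)$. A gain with Ricean factor $K\in[0,\infty)$ is $\mathcal{CN}(\mu,\sigma^2)$, where $\sigma^2=1/(1+K)$ and $|\mu|^2+\sigma^2=1$. By rotating the inputs we may take $\mu\ge0$. The relay knows $h_{SR}$, and the destination knows $\mathbf h=(h_{SD},h_{RD},h_I)$. No other gains are known to any node. We write $\underline\kappa$ and $\overline\kappa$ for the smallest and largest of $1+K_{SD}$, $1+K_{RD}$ and $1+K_I$.

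The interferer has $N=\lceil2^{nR_I}\rceil$ codewords $s_1,\dots,s_N$ with i.i.d. $\mathcal{CN}(0,P_I)$ entries. It sends $s_{W_I}$, where $W_I$ is uniform. The source maps $W_I$ and an independent uniform message $W$ of rate $R$ to $(X_{SR}^n,X_{SD}^n)$. The relay's input is a function of its past observations. The three inputs have average power constraints $P_{SR}$, $P_{SD}$ and $P_R$.

All encoding and decoding maps may depend arbitrarily on the interferer's codebook. A rate is achievable if, for some $\epsilon_n\to0$, a code with error probability at most $\epsilon_n$ exists with probability tending to one over that codebook. The capacity $C$ is the supremum of the achievable rates.

Logarithms are binary, and $\mathcal C(x)=\log(1+x)$. The source-relay capacity is $C_{SR}=\mathbb E\,\mathcal C(|h_{SR}|^2P_{SR})$. Define

$$\ell_S=\mathcal C(P_{SD}),\quad \ell_R=\mathcal C(P_R),\quad \ell_I=\mathcal C(P_I),\quad \ell=\max\{\ell_S,\ell_R\},$$

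$$R_{NI}=\min\{\ell,\ \ell_S+C_{SR}\},\qquad R_T=\min\{(\ell-\ell_I)^+,\ (\ell_S-\ell_I)^++C_{SR}\},\qquad \Delta=R_{NI}-R_T.$$

For $\kappa\ge1$, let

$$g_\kappa(u)=\min\{u,\log\kappa\}+\log\big(1+(u-\log\kappa)^+\big),$$

$$R^*(\kappa)=R_T+\max\big\{g_\kappa(\Delta),\ \min\{\Delta,\ \ell_I-R_I\}\big\}. \tag{2}$$

Put $u_1=\min\{\ell_S,\ell_I\}$ and $C'=C_{SR}+(\ell_S-\ell_I)^+-R_T\ge0$. Then $\Delta=\min\{\ell-R_T,\ u_1+C'\}$. Moreover $\ell-R_T\ge\min\{\ell,\ell_I\}$, with equality if $C'>0$. Hence

$$u_1\le\Delta\le\min\{u_1+C',\ \ell,\ \ell_I\}. \tag{3}$$

The symbol $\gamma$ denotes an absolute constant, which may change from one occurrence to the next. We write $\mathbb G=\mathbb Z+\mathrm i\mathbb Z$ and use two elementary facts.

**(F1)** Every gain $h_0$ satisfies $\mathbb E|h_0-1|^2\le2\sigma^2$ and $\mathbb E\log|h_0|^2\ge-2$. For the latter, averaging over the phase of $h_0-\mu$ gives $\mathbb E\log\max\{\mu^2,|h_0-\mu|^2\}\ge\max\{\log\mu^2,\log\sigma^2-1\}$.

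**(F2)** A $\mathbb G^n$-valued vector with second moment at most $n\rho$ has entropy at most $n\mathcal C(\rho)+\gamma n$. This follows by adding uniform dither and using the Gaussian maximum entropy bound.

## III. Achievable Rates

In this section $\kappa=\underline\kappa$, $\beta=\log\kappa$ and $g=g_\kappa$.

The rates below are Lipschitz in $(\ell_S,\ell_R,C_{SR})$ with an absolute constant. It therefore suffices to construct schemes with powers $\gamma P_{SD}$ and $\gamma P_R$ and link rate $C_{SR}+\gamma$, provided that the link is unused when $C_{SR}=0$.

Both schemes use $B$ sub-blocks, with $B$ large. Whatever the relay needs in one sub-block is sent to it in the preceding one. Gaussian codewords of excessive power are discarded as usual [15].

### A. Unstructured Approach with Digit Precoding

Linear precoding cancels the interference for one value of the ratio between the interferer's gain and the signal's gain. Our precoder assumes a different ratio for each binary digit of the interference. These assumed ratios move slowly over the plane, so that a run of consecutive digits is nearly cancelled whatever the true ratio is.

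**Lemma III.1.** For every $a\ge1$ there is a map $\phi:\mathbb C\to\mathbb C$ with $|\phi|\le\gamma a$ and the following property. Let $U$ be uniform on $[0,a)^2\subset\mathbb C$, and let $U$, $S$ and $\mathbf h$ be independent. Let $h_0$ be $h_{SD}$ or $h_{RD}$, and let

$$Y=h_0\big(U-\phi(S)\big)+h_IS+Z',$$

where $Z'$ is any random variable with $\mathbb E|Z'|^2\le5$. Then $I(U;Y|\mathbf h)\ge g(\log a^2)-\gamma$.

*Proof.* Let $q$ be the largest odd integer for which $m=q^2$ satisfies $\kappa m4^m\le a^2$. If there is none, let $q=m=1$.

Divide $(-1,1)^2$ into $m$ equal square cells. List their centers $w_1=0,w_2,\dots,w_m$ along a spiral, so that consecutive cells share an edge. Put $w_l=w_m$ for $l>m$. Let $\psi$ apply $x\mapsto x/(1-|x|)$ to the real and imaginary parts, and set $t_l=1+\psi(w_l)/\sqrt\kappa$.

If $\psi^{-1}(\zeta)$ lies in cell $k$, then for all $d\ge0$

$$|\zeta-\psi(w_{k+d})|\le\gamma(1+d)^2(1+|\zeta|)^2/q. \tag{4}$$

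To see this, let $x$ and $x'$ be corresponding coordinates of $\psi^{-1}(\zeta)$ and $w_{k+d}$. We have $|x-x'|\le(2d+1)/q$ and $1-|x'|\ge1/q$. Hence $1-|x|\le(2d+2)(1-|x'|)$, and

$$|\psi(x)-\psi(x')|\le\frac{|x-x'|}{(1-|x|)(1-|x'|)}\le\frac{(2d+1)(2d+2)}{q}\big(1+|\psi(x)|\big)^2.$$

Expand $S=a(\lambda+\sum_{l\ge1}2^{-l}\epsilon_l)$, with $\lambda\in\mathbb G$ and $\epsilon_l\in\{0,1,\mathrm i,1+\mathrm i\}$. Define

$$\phi(S)=a\sum_{l\ge1}t_l2^{-l}\epsilon_l.$$

Taking $\zeta=0$ in (4) gives $|t_l|\le\gamma l^2$, so $|\phi|\le\gamma a$.

Now let $t=h_I/h_0$ and $\zeta=\sqrt\kappa(t-1)$, and let $k\le m$ be the cell of $\psi^{-1}(\zeta)$. Put $\eta=\mathbb E[|Z'|^2\mid\mathbf h]$. By (F1) and Jensen's inequality, $\mathbb E\log(1+|\zeta|)$ and $\mathbb E\,\mathcal C(\eta/|h_0|^2)$ are at most $\gamma$. We have

$$Y/h_0=U+at\lambda+a\sum_{l\ge1}(t-t_l)2^{-l}\epsilon_l+Z'/h_0.$$

Let $G=(\lambda,\epsilon_1,\dots,\epsilon_k)$, and subtract the terms determined by $G$ and $\mathbf h$. By (4), this estimates $U$ with a mean square error, given $\mathbf h$, of at most

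$$\gamma a^24^{-k}\,\xi\,(1+|\zeta|)^4\big(1+\eta/|h_0|^2\big),\qquad \xi=\frac1{\kappa m}+\frac{4^m}{a^2}.$$

Thus $h(U|Y,G,\mathbf h)\le\log a^2-2\mathbb E k+\log\xi+\gamma$.

Given $\mathbf h$, the second moment of $Y/(ah_I)-\lambda$ is at most $\gamma(|h_0|^2+\eta)/|h_I|^2$. So (F1) and (F2) give $H(\lambda|Y,\mathbf h)\le\gamma$, and therefore $H(G|Y,\mathbf h)\le2\mathbb E k+\gamma$. It follows that

$$I(U;Y|\mathbf h)\ge I(U;Y,G|\mathbf h)-H(G|Y,\mathbf h)\ge-\log\xi-\gamma.$$

If $a^2<4\kappa$, then $\xi\le8/a^2$, and we are done. Otherwise $\xi\le2/(\kappa m)$. The maximality of $q$ gives $\log(a^2/\kappa)\le3(q+2)^2\le27m$, so $\log(\kappa m)\ge g(\log a^2)-5$. ∎

**Proposition III.2.** The rate $R_T+g_{\underline\kappa}(\Delta)-\gamma$ is achievable.

*Proof.* The scheme does not use the interferer's codebook. Its error probability, averaged over that codebook, equals its error probability under i.i.d. Gaussian interference. By Markov's inequality it suffices to treat the latter. We superimpose two independently coded layers.

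*Upper layer.* The source and the relay use independent Gaussian codebooks of powers $P_{SD}$ and $P_R$. Their nominal rates are $r''=(\ell_S-\ell_I)^+$ and $r'=R_T-r''$. Note that $r'\le(\ell_R-\ell_I)^+$ and $r'+r''\le(\ell-\ell_I)^+$.

The lower layer will have power at most $\gamma2^{\ell_I}$. The destination treats it, together with the interference, as noise. Gaussian noise is the worst case for a given conditional variance. So by (F1), the rates $(r'-\gamma)^+$ and $(r''-\gamma)^+$ lie in the multiple access region. The destination decodes this layer and subtracts it. The link rate left over is $C_{SR}-r'=C'$.

*Lower layer.* A codeword with i.i.d. symbols $U_i$ is precoded symbol by symbol into $X_i=U_i-\phi(X_{I,i})$. In both options below, the channel from $U_i$ to the destination is memoryless. The rate in Lemma III.1 is therefore achievable.

(i) The source sends $X_i$ itself, with $a^2=2^{u_1}$. It stays silent if $u_1<1$. This gives rate $g(u_1)-\gamma$, which suffices if $\Delta\le u_1+1$.

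(ii) Suppose $\Delta>u_1+1$. Then (3) gives $C'>1$ and $\ell_R=\ell\ge\Delta>1$. Put

$$b=\min\{u_1,\beta\},\qquad u_2=\min\{\Delta,\ b+C'\},\qquad a^2=2^{u_2}.$$

The source rounds $X_i$ to the nearest point $X_i'$ of $2^{b/2}\mathbb G$ and describes $X'_i$ to the relay, which transmits it. This needs link rate $u_2-b+\gamma\le C'+\gamma$ and relay power at most $\gamma P_R$.

If $b\ge1$, the source transmits $X_i-X_i'$, which has power at most $2^{b-1}\le P_{SD}$. The lemma applies with $h_0=h_{RD}$ and $Z'=Z+(h_{SD}-h_{RD})(X-X')$, because (F1) gives $\mathbb E|Z'|^2\le1+4\cdot2^b/\kappa\le5$. If $b<1$, the source is silent in this layer, and the lemma applies with $Z'=Z-h_{RD}(X-X')$. In both cases the rate is $g(u_2)-\gamma$.

If $u_2<\Delta$, then (3) forces $u_1>\beta$, and so $u_2=\beta+C'$. Hence $\Delta-\beta\le(u_1-\beta)+(u_2-\beta)$. In every case, $\max\{g(u_1),g(u_2)\}\ge g(\Delta)-1$. ∎

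### B. Structured Approach without Interference Sharing

The second scheme is ordinary joint decoding, a special case of the structured approach of [1].

**Proposition III.3.** The rate $R_T+\min\{\Delta,\ell_I-R_I\}-\gamma$ is achievable.

*Proof.* By Proposition III.2 we may assume $R_I\le\ell_I-3$. Let

$$r''=\min\{\ell_S,\ \max\{\ell_S,\ell_I\}-R_I\},\qquad r=\min\{\ell,\ \max\{\ell,\ell_I\}-R_I\},$$

and let $r'=\min\{r-r'',C_{SR}\}$. Then $r'+r''=R_T+\min\{\Delta,\ell_I-R_I\}$. Also, $r'>0$ only if $\ell=\ell_R$. Hence every nonempty subset of $(r'',r',R_I)$ sums to at most the largest corresponding entry of $(\ell_S,\ell_R,\ell_I)$.

In each sub-block after the first, the source and the relay use independent Gaussian codebooks of rates $(r''-3)^+$ and $(r'-3)^+$. A node of rate zero is silent. By (F1) and Jensen's inequality, $\mathbb E\,\mathcal C(|h_0|^2P)\ge\mathcal C(P)-2$. So every multiple access constraint on the active nodes and the interferer holds with a margin of one bit.

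The destination looks for an index $W_I$ and messages that are jointly typical with its observation in each of these sub-blocks. For the correct index, the usual multiple access analysis applies. For a wrong index, the union bound over the messages is a product of $B-1$ factors, each at most $4\cdot2^{-(n/B)(R_I+1/2)}$. For large $B$, the sum over all wrong indices vanishes. ∎

## IV. On the Optimality of the Two Schemes

**Proposition IV.1.** There are sets of interference codebooks, with probability tending to one, for which every sequence of codes with vanishing error probability satisfies

$$R\le R^*(\overline\kappa)+\log\big(1+\min\{C_{SR},\log\overline\kappa\}\big)+\gamma.$$

Since $g_{\overline\kappa}\le g_{\underline\kappa}+\log(\overline\kappa/\underline\kappa)$, the three propositions give the main result.

**Theorem IV.2.** There is an absolute constant $\gamma$ such that, for all parameters of the model of Sec. II,

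$$-\gamma\ \le\ C-R^*(\underline\kappa)\ \le\ \gamma+\log\frac{\overline\kappa}{\underline\kappa}+\log\big(1+\min\{C_{SR},\log\overline\kappa\}\big).$$

The formula in the Introduction follows because $|g_\kappa(u)-\log(1+u)|\le\log\kappa+1$.

**Remark IV.1.** Neither scheme sends the index $W_I$ to the relay or forwards the interference to the destination. These techniques can therefore improve on the two schemes by at most the gap in Theorem IV.2.

**Remark IV.2.** Under the sum power constraint $P_S$ of [1], the theorem holds with $P_{SR}=P_{SD}=P_S$. Halving both powers changes (2) by at most $\gamma$.

**Remark IV.3.** The theorem also holds for i.i.d. Gaussian interference, with $R^*=R_T+g_\kappa(\Delta)$. Proposition III.2 gives the lower bound. For the upper bound, use a reliable code against a random codebook with $R_I=\ell_I$. By Markov's inequality, with probability at least $1/2-o(1)$ it remains reliable and exceeds no power constraint by more than a factor of six. Proposition IV.1 then applies.

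From now on, including the Appendix, $\kappa=\overline\kappa$ and $\beta=\log\kappa$.

### A. Aligned Pairs

Let $\varphi$ be the $\mathcal{CN}(0,1)$ density. For $x=(x_1,x_2)\in\mathbb C^2$ and $s\in\mathbb C$, define

$$\mathcal K(x,s)=\mathbb E\big[|h_I|^2\varphi(Z+h_{SD}x_1+h_{RD}x_2+h_Is)\big].$$

This measures how likely two inputs that differ by $(x,s)$ are to produce the same output. With $\rho^2=\kappa+|x|^2$, we have

$$\mathcal K(x,s)\le\kappa\min\{\rho^{-2},\ \rho^2|s|^{-4}\}\le\min\{1,\ \kappa|s|^{-2}\}. \tag{5}$$

Indeed, let $A=\sqrt2Z+h_{SD}x_1+h_{RD}x_2$. It is Gaussian, with variance at least $\rho^2/\kappa$ and second moment at most $2\rho^2$. In terms of the densities $f_A$ and $f_{h_I}$, a change of variable gives

$$\mathcal K(x,s)=\mathbb E\big[|h_I|^2f_A(-h_Is)\big]=|s|^{-4}\,\mathbb E\big[|A|^2f_{h_I}(-A/s)\big].$$

The first inequality in (5) follows from $f_A\le\kappa/(\pi\rho^2)$ and $f_{h_I}\le\kappa/\pi$. The second follows from $\rho^2\ge\kappa$ and by taking a geometric mean.

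For a nonempty set $\mathcal E$ of interference indices and inputs $x_j\in(\mathbb C^2)^n$, $j\in\mathcal E$, put

$$D=\frac1{|\mathcal E|}\sum_{j,j'\in\mathcal E}\ \prod_{i=1}^n\mathcal K(x_{j,i}-x_{j',i},\ s_{j,i}-s_{j',i}).$$

Let $\hat x_j$ be $x_j$ rounded to $\sqrt\kappa\,\mathbb G^{2n}$, and let $\omega_0=N2^{-n\ell_I}$.

**Lemma IV.3.** Let $P_I\ge1$. With probability tending to one, the interferer's codebook has the following property. The bound

$$D\le\gamma^n\big(1+\omega_0\,\kappa^n(1+c)^n\big) \tag{6}$$

holds for all $\mathcal E$, all inputs $(x_j)$ and all $c\ge0$ that satisfy either of these conditions:

(a) $\mathcal E=\{1,\dots,N\}$ and $c=(\ell_I-\beta)^+$;

(b) the $\hat x_j$, $j\in\mathcal E$, take at most $2^{nc}$ distinct values.

Part (a) is a count of the kind used in [10]. Part (b) accounts for the source-relay link. Both are proved in the Appendix.

### B. Proof of Proposition IV.1

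The relay's input depends on the messages only through the source-relay link. Hence $I(W,W_I;X_R^n)\le nC_{SR}$.

Revealing $W_I$ to the destination gives $R\le\ell+\gamma$. Revealing $X_R^n$ as well gives $R\le C_{SR}+\ell_S$. Thus $R\le R_T+\Delta+\gamma$. This proves the claim if $\Delta\le\beta$. By (3), it also proves the claim if $P_I<1$.

Assume therefore that $\Delta>\beta$ and $P_I\ge1$. Fix a codebook that satisfies Lemma IV.3 and has average power at most $2P_I$. Terms that vanish as $n\to\infty$ are absorbed in $\gamma$.

*Step 1: making the relay deterministic.* The strong functional representation lemma [16, Theorem 1] states the following. If random variables $X,X'$ on Polish spaces have $I=I(X;X')<\infty$, then $X'$ can be written as a function of $X$ and a variable $\Theta$ independent of $X$, with $H(X'|\Theta)\le I+\log(I+1)+4$.

We may therefore regard $X_R^n$ as a function of $(W,W_I,\Theta)$. Here $\Theta$ is independent of $(W,W_I,\mathbf h^n,Z^n)$, and

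$$H(X_R^n|\Theta)\le nC_{SR}+o(n). \tag{7}$$

*Step 2: a bound with side information.* Let $F$ be a discrete function of $(W,W_I,\Theta)$. Given $(W,\Theta,F)$, the index $W_I$ is uniform on some set $\mathcal E$, and each $j\in\mathcal E$ determines $x_j=(X_{SD}^n,X_R^n)$. Also,

$$\mathbb E\log|\mathcal E|=\log N-H(F|W,\Theta).$$

Given $\mathbf h^n$ as well, the density $p$ of $Y^n$ is an equal mixture of $|\mathcal E|$ Gaussian densities. The mean of $p(Y^n)\prod_i|h_{I,i}|^2$ over $(W_I,\mathbf h^n,Z^n)$ is exactly $D/|\mathcal E|$. Jensen's inequality and (F1) give

$$-h(Y^n|W,\Theta,F,\mathbf h^n)\le\mathbb E\log D-\mathbb E\log|\mathcal E|+2n.$$

By Fano's inequality,

$$\begin{aligned}nR-o(n)&\le I(W;F|\Theta)+I(W;Y^n|\Theta,F,\mathbf h^n)\\&\le H(F|\Theta)+h(Y^n|\Theta,F,\mathbf h^n)-\log N+\mathbb E\log D+2n.\end{aligned} \tag{8}$$

*Step 3: the case $\ell_S\ge\ell_I$.* Here $\Delta=\ell_I$ by (3). Take $F$ constant.

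The power constraints give $h(Y^n|\Theta,\mathbf h^n)\le n(\ell+\gamma)$. The same entropy is at most $H(X_R^n|\Theta)+h(Y^n|X_R^n,\mathbf h^n)$, which is at most $n(C_{SR}+\ell_S+\gamma)$. Hence it is at most $n(R_T+\ell_I+\gamma)$. Now (8) and Lemma IV.3(a) give

$$R\le R_T+\max\{\ell_I-R_I,\ g_\kappa(\Delta)\}+\gamma. \tag{9}$$

*Step 4: the case $\ell_S<\ell_I$.* Let $V$ be $X_R^n$ rounded to $2^{\ell_I/2}\mathbb G^n$. Let $\hat X=(\hat X_{SD},\hat X_R)$ be the two inputs rounded to $\sqrt\kappa\,\mathbb G^{n}$. Define

$$nv=H(V|\Theta),\qquad n\alpha=H(\hat X|V,\Theta),\qquad L=\big\lceil-\log P(\hat X|V,\Theta)\big\rceil,$$

and take $F=(V,L)$.

We have $\mathbb E L\le n\alpha+1=O(n)$. Thus $H(L)=O(\log n)$ and $H(F|\Theta)\le nv+o(n)$. Subtracting the contribution of $V$ from $Y^n$ leaves power at most $\gamma2^{\ell_I}$. Hence $h(Y^n|\Theta,F,\mathbf h^n)\le n(\ell_I+\gamma)$.

Given $(\Theta,V,L)$, the variable $\hat X$ has at most $2^L$ possible values. So Lemma IV.3(b) applies with $c=L/n$, and

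$$D^{1/n}\le\gamma\big(1+2^{R_I-\ell_I}\kappa(1+L/n)\big).$$

Jensen's inequality and (8) yield

$$R\le v+\max\{\ell_I-R_I,\ \beta+\log(1+\alpha)\}+\gamma. \tag{10}$$

It remains to bound $v$ and $\alpha$. By (7) and (F2),

$$v\le\min\{C_{SR},(\ell_R-\ell_I)^+\}+\gamma=R_T+\gamma.$$

Since $\beta<\Delta\le\min\{\ell,\ell_I\}$, the variable $\hat X_R$ determines $V$ up to $\gamma^n$ possibilities. So (7) and (F2) also give

$$v+\alpha\le\min\{C_{SR},\ \ell-\beta\}+(\ell_S-\beta)^++\gamma.$$

Put $\theta=\min\{C_{SR},\beta\}$. If $R_{NI}=\ell$, then $\ell-\beta=R_T+\Delta-\beta$. Otherwise $C_{SR}\le R_{NI}=R_T+\Delta$. In both cases the minimum above is at most $R_T+\Delta-\beta+\theta$. Moreover $\ell_S=u_1\le\Delta$. Hence

$$v+\alpha\le R_T+2(\Delta-\beta)+\theta+\gamma.$$

Use the same constant in the bounds on $v$ and $v+\alpha$, and write $v=R_T+\gamma-z$ with $z\ge0$. Then $\alpha\le2(\Delta-\beta)+\theta+z$, so

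$$1+\alpha\le2(1+\Delta-\beta)(1+\theta)(1+z).$$

Since $\log(1+z)-z\le1$, inequality (10) gives (9) with the additional term $\log(1+\theta)$.

In both cases, combining the bound with $R\le R_T+\Delta+\gamma$ proves the proposition. ∎

## V. Special Cases

### A. No Relay Case

Let $P_R=C_{SR}=0$ and $K_{SD}=K_I=K$. The value of $K_{RD}$ is then irrelevant, so the gap in Theorem IV.2 is an absolute constant. For $P_{SD}=P_I=P\ge K$ and $R_I\ge\mathcal C(P)$,

$$\Big|\,C-\log(1+K)-\log\Big(1+\log\frac{1+P}{1+K}\Big)\Big|\le\gamma. \tag{11}$$

By comparison, DPC with the usual assignment $U=X_{SD}+\alpha X_I$ achieves

$$\mathbb E\log\frac{1+(|h_{SD}|^2+|h_I|^2)P}{P|h_I-\alpha h_{SD}|^2+1+|\alpha|^2}\le\log(1+K)+\gamma.$$

Thus digit precoding exceeds this rate by an unbounded amount as $P\to\infty$.

**Remark V.1.** The DPC rate displayed in [1, Sec. V-A] differs from the expression above. It corresponds to $U=h_{SD}X_{SD}+\alpha h_IX_I$, which depends on the gains. At $\alpha=1$ it grows like $\log P$. By (11), it is not achievable at high power when the gains are independent and unknown to the source.

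### B. Multihop Relay Channel

Let $P_{SD}=0$ and $P_I\ge P_R$, and fix the Ricean factors. Then $R_T=0$ and $\Delta=\min\{C_{SR},\mathcal C(P_R)\}$. If $R_I\ge\mathcal C(P_I)$, Theorem IV.2 gives

$$C=\log\big(1+\min\{C_{SR},\ \mathcal C(P_R)\}\big)+O(1). \tag{12}$$

Without fading, describing the relay's input achieves $\min\{C_{SR},\mathcal C(P_R)\}$ to within one bit [1], [4]. Fading replaces this quantity by its logarithm. However large the relay's power is, rate $R$ requires $1+C_{SR}\ge2^{R-O(1)}$.

The structure of the interference becomes useful once $R_I$ falls below $\mathcal C(P_I)-\log(1+\Delta)$. From there, up to $O(1)$, the capacity gains one bit for each bit removed from $R_I$, until it reaches $\Delta$.

## VI. Conclusion

For i.i.d. Ricean fading and a random Gaussian interference codebook, the better of digit precoding and interference decoding is within a constant of capacity. The constant depends only on the Ricean factors. Precoding recovers only the logarithm of the rate lost to interference, whether power or the source-relay link is the bottleneck.

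We have not optimized the constants. We do not know whether the last term in the gap of Theorem IV.2 can be removed. The converse uses the independence of the interferer's codewords, and it makes no claim about linear or lattice codebooks.

## Appendix: Proof of Lemma IV.3

Throughout, $n$ is large, with a threshold that depends only on the channel parameters.

### A. Part (a)

By (5), $D$ is at most

$$D_0=\frac1N\sum_{j,j'}\prod_i\min\{1,\ \kappa|s_{j,i}-s_{j',i}|^{-2}\},$$

which does not depend on the inputs. For $j\ne j'$, the variable $|s_{j,i}-s_{j',i}|^2$ is exponential with mean $2P_I\ge2^{\ell_I}$. So each factor has mean at most

$$\frac{\kappa}{2P_I}\Big(1+\int_\kappa^\infty e^{-r/(2P_I)}\frac{dr}r\Big)\le\gamma\kappa2^{-\ell_I}\big(1+(\ell_I-\beta)^+\big).$$

The factors are independent. By Markov's inequality, $D_0\le2^n\mathbb ED_0$ with probability at least $1-2^{-n}$. This gives (6).

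### B. Part (b)

We may assume $2^{nc}\le N$. Put $\omega=\max\{\omega_0,(\kappa(1+c))^{-n}\}$. It suffices to prove that $D\le(\gamma\kappa(1+c))^n\omega$.

*Step 1: reduction to boxes.* A *box* of shape $\mathbf k\in\{0,1,\dots\}^n$ is a product of $n$ closed axis-parallel squares centered in $\mathbb G$, where the $i$th has half-side $2^{k_i}$. Its volume is $4^{n+|\mathbf k|}$, where $|\mathbf k|=\sum_ik_i$. Let $B_j(\mathbf k)$ be the box centered at the point of $\mathbb G^n$ nearest to $s_j$. It contains every $s$ with $|s_i-s_{j,i}|\le2^{k_i-1}$ for all $i$.

For a pair $j,j'$, put

$$k_i^0=\Big\lceil\tfrac12\log\big(\kappa+|\hat x_{j,i}-\hat x_{j',i}|^2\big)\Big\rceil\ \ge\ k_*:=\lceil\beta/2\rceil.$$

Rounding the inputs changes $\rho$ in (5) by a factor of at most three. So the $i$th factor in $D$, at interference difference $s$, is at most

$$\gamma\kappa\sum_{e\ge0}4^{-e}\,4^{-(k_i^0+e)}\,\mathbf 1\{|s|\le2^{k_i^0+e-1}\}.$$

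To verify this, keep only the first nonzero term. Multiplying over $i$ bounds the term of the pair $(j,j')$ by

$$(\gamma\kappa)^n\sum_{\mathbf e}4^{-|\mathbf e|}\,\frac{\mathbf 1\{s_{j'}\in B_j(\mathbf k^0+\mathbf e)\}}{|B_j(\mathbf k^0+\mathbf e)|}.$$

Since $\sum_{\mathbf e}4^{-|\mathbf e|}=(4/3)^n$, it suffices to treat each $\mathbf e$ separately.

Partition $\mathcal E$ into at most $2^{nc}$ classes $\mathcal E_a$ according to the value of $\hat x_j$. The shape $\mathbf k^0+\mathbf e$ depends only on the classes of $j$ and $j'$. Write $B_{j,a}$ for the corresponding box around $s_j$ when $j'\in\mathcal E_a$. Let $\nu(A)$ count the indices $j$ with $s_j\in A$, and let $\nu_a(A)$ count those in $\mathcal E_a$. We must prove

$$\sum_{j\in\mathcal E}\sum_a\frac{\nu_a(B_{j,a})}{|B_{j,a}|}\le\big(\gamma(1+c)\big)^n\omega|\mathcal E|. \tag{13}$$

*Step 2: a property of the codebook.* Let $Mf(z)$ be the supremum of the averages of $|f|$ over boxes containing $z$. For $1<p\le2$, the Hardy–Littlewood maximal operator over squares in the plane has $L^p$ norm at most $\gamma p'$, where $p'=p/(p-1)$ [17, Ch. I]. The operator $M$ is dominated by the composition of $n$ such operators, one for each coordinate. Hence

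$$\|M\|_p\le(\gamma p')^n. \tag{14}$$

With probability at least $1-nNe^{-n^2/P_I}$, all $|s_{j,i}|$ are at most $n$. On this event, we lower every $k_i$ above $\lceil\log4n\rceil$ to that value. This changes no numerator in (13) and can only decrease the denominators. The boxes that can occur now belong to a fixed family of at most $2^{n^2}$ boxes.

For a list $B_1,\dots,B_r$ from this family, put

$$f=\sum_l\mathbf 1_{B_l},\qquad\Omega=\bigcup_lB_l,\qquad\Omega^*=\{M\mathbf 1_\Omega\ge1/2\}.$$

Let $A$ be any of the $r+1$ sets $\Omega^*,\{f\ge1\},\dots,\{f\ge r\}$. The density of a codeword is at most $2^{-n\ell_I}$. So $\nu(A)$ is binomial with mean at most $\omega_0|A|$, and $\mathbb E2^{\nu(A)}\le2^{2\omega_0|A|}$. Thus

$$\nu(A)\le2\omega_0|A|+3rn^2 \tag{15}$$

fails with probability at most $2^{-3rn^2}$. Since $\sum_{r\ge1}(r+1)2^{-2rn^2}\to0$, with probability tending to one (15) holds for all lists simultaneously. The rest of the proof is deterministic.

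*Step 3: small boxes.* Let $\Lambda=8^{n(1+c)}$. Call a box $B$ *small* if $\omega|B|<\Lambda$, and *large* otherwise.

Since $\omega\ge(\kappa(1+c))^{-n}$ and $4^{k_*}\ge\kappa$, a small shape satisfies $\sum_i(k_i-k_*)\le2n(1+c)$. The number of small shapes is therefore at most

$$\binom{n+\lfloor2n(1+c)\rfloor}{n}\le\big(9(1+c)\big)^n.$$

Fix $j$. All classes $a$ for which $B_{j,a}$ has a given shape share the same box $B$. By (15), together they contribute at most $\nu(B)/|B|\le2\omega+3n^2/|B|$. The sum of $1/|B|$ over all shapes with entries at least $k_*$ is at most $\kappa^{-n}\le(1+c)^n\omega$. So the small boxes satisfy the bound (13).

*Step 4: large boxes.* Fix a class $a$ and a level $\lambda\ge2^{-nc}$. Let $\mathcal F$ be the set of $j\in\mathcal E$ for which $B_{j,a}$ is large and $\nu_a(B_{j,a})\ge\lambda\omega|B_{j,a}|$. We claim that

$$\lambda|\mathcal F|\le\big(\gamma(1+c)\big)^n|\mathcal E_a|. \tag{16}$$

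Go through the boxes $B_{j,a}$, $j\in\mathcal F$, in any order. As in [14], keep a box if at least half of its volume lies outside the boxes already kept. Let $B_1,\dots,B_r$ be the kept boxes, with $f$, $\Omega$ and $\Omega^*$ as in Step 2. Put $\Sigma=\sum_l|B_l|$. Since the boxes are large, $r\le\omega\Sigma/\Lambda$.

Every box considered has at least half of its volume in $\Omega$. Hence $s_j\in\Omega^*$ for all $j\in\mathcal F$. By (14) with $p=2$, we have $|\Omega^*|\le\gamma^n\Sigma$. So (15) gives

$$|\mathcal F|\le\gamma^n\omega\Sigma. \tag{17}$$

We need two bounds on the overlap $f$. First, at most $2^{nc}$ shapes occur. Boxes of one shape through a given point lie in a set of $4^n$ times their volume, and each kept box contributes half of its volume as new volume. Therefore

$$\max f\le2\cdot4^n2^{nc}. \tag{18}$$

Second, the new parts of the kept boxes are disjoint. So for every function $u\ge0$,

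$$\int fu\le2\int_\Omega Mu\le2\|M\|_p\|u\|_p\Sigma^{1/p'}.$$

By duality, $\|f\|_{p'}\le2\|M\|_p\Sigma^{1/p'}$. We choose $p'=2+c$, that is, $p=1+1/(1+c)$. For $t>0$ this gives

$$\int(f-t)^+\le t^{-(1+c)}\big(2\|M\|_p\big)^{2+c}\,\Sigma. \tag{19}$$

Take

$$t=\Big\lceil\big(2\|M\|_p\big)^p\big(8\cdot2^{nc}\big)^{1/(1+c)}\Big\rceil.$$

Since $(2+c)^{1/(1+c)}\le2$, (14) gives $t\le(\gamma(1+c))^n$. Applying (15) to the nonempty level sets of $f$ above $t$, we obtain

$$\lambda\omega\Sigma\le\sum_{j\in\mathcal E_a}f(s_j)\le t|\mathcal E_a|+2\omega\int(f-t)^++3rn^2\max f.$$

By (19) and the choice of $t$, the second term is at most $\lambda\omega\Sigma/4$. By (18), the third term is at most $6n^22^{-n}4^{-nc}\omega\Sigma\le\lambda\omega\Sigma/4$. Hence $\lambda\omega\Sigma\le2t|\mathcal E_a|$. Together with (17), this proves (16).

*Step 5: summation.* Sort the pairs $(j,a)$ with large boxes by the ratio $\nu_a(B_{j,a})/(\omega|B_{j,a}|)$, which is at most $N$. There are at most $2^{nc}$ classes, so the pairs with ratio below $2^{-nc}$ contribute at most $\omega|\mathcal E|$ to (13).

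The other ratios fall into at most $2\log N+1$ intervals $[\lambda,2\lambda)$. By (16), each interval contributes at most

$$\sum_a2\omega\big(\gamma(1+c)\big)^n|\mathcal E_a|=2\big(\gamma(1+c)\big)^n\omega|\mathcal E|.$$

Since $2\log N+1\le2^n$ for large $n$, this proves (13) and the lemma. ∎
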